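# A 3/4-approximation algorithm for the key group problem in linear-quadratic network games with homogeneous players and inactive bounds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The key group problem asks for k players whose removal from a network game reduces the equilibrium aggregate the most. We study it for linear-quadratic games with strategic complements on undirected graphs, under the usual spectral condition. For homogeneous players and inactive strategy bounds, we give a deterministic polynomial-time algorithm that attains 3/4 of the optimal reduction, improving on the greedy guarantee 1 − 1/e. With 2k removals it attains the whole reduction of the best group of k players. Hence the number of removals needed to reach a prescribed aggregate can be approximated within a factor 2. The algorithm replaces removals by quadratic taxes and rounds the taxes with a determinantal distribution. When the bounds may be active, we prove that the optimal reduction in a game with n players is NP-hard to approximate within $n^{1/2-\varepsilon}$, even for homogeneous players. This exponent is optimal when the spectral condition holds with a fixed margin.

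**KEYWORDS**

Network games; key group; Katz-Bonacich centrality; approximation algorithm; bounded strategies

## 1. Introduction

In a network game with strategic complements, removing a player also lowers the actions of those who remain. Ballester et al. [6] called *key player* the one whose removal lowers the equilibrium aggregate the most, and identified this player in the linear-quadratic model by means of the Katz-Bonacich centrality. The notion has been applied to data on juvenile delinquency [17]. Passacantando and Raciti [22] added upper bounds on the strategies and gave a finite algorithm for the equilibrium. They found the key player by solving one game for each possible removal.

A planner can usually remove more than one player, and enumeration then becomes impractical. The resulting *key group problem* was studied in [7, 24] and more recently in [23]. For unbounded strategies, it was shown in [7] that the problem is NP-hard and that the reduction of the aggregate is a submodular function of the removed group. The greedy algorithm therefore attains a fraction $1-1/e\approx0.632$ of the optimal reduction. With $\ell$ removals, it attains a fraction $1-e^{-\ell/k}$ of the optimum for $k$ removals [21]. To reach a prescribed aggregate, the standard analysis loses a logarithmic factor in the number of removals [25].

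To our knowledge, these are still the best published guarantees. Greedy bounds of the same kind are used for walk-based and electrical group centralities [3, 4, 18] and for selecting observations in Gaussian fields [19]. They cannot be improved for general coverage functions under standard complexity assumptions [12]. In a different network model, the independent cascade model, the symmetry of the graph is known to give a small constant gain over $1-1/e$ [16].

In this paper we show that the key group problem is substantially easier than a general coverage problem. We assume throughout that the graph is undirected and that the usual spectral condition holds. For homogeneous players and inactive bounds, which is the classical setting of the problem, and for any $k\le\ell\le2k$, we compute in polynomial time a group of at most $\ell$ players that attains the fraction
$$1-\Bigl(1-\frac{\ell}{2k}\Bigr)^2$$
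of the optimal reduction with $k$ removals. This fraction is $3/4$ for $\ell=k$ and $1$ for $\ell=2k$. We do not claim that the constants $3/4$ and $2$ are optimal, and we have not tried to make the polynomial running time practical.

We also determine the effect of the bounds considered in [22]. When they may be active, no constant ratio is possible unless P = NP. If the spectral condition holds with a fixed margin, the threshold of approximability is $n^{1/2}$, up to a factor $n^{\varepsilon}$.

Several ingredients of our algorithm are known. The rounding is volume sampling, derandomized as in [11, 14]. Its analysis follows the expected-projection formulas of [10, 20], and the related random-size distribution is the law of the roots of a random spanning forest [5]. The outer loop combines the round-or-cut principle [8] with projected gradient steps [26]. The new ingredient is Lemma 3.3, which compares a tax with every group of players. It is a perspective-type cut [13], obtained by splitting the Leontief matrix into an entrywise nonnegative part and a positive semidefinite part, both depending on the tax.

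Section 2 introduces the game and a matrix formulation of the problem. Section 3 presents the algorithm and its analysis. Section 4 draws the consequences for key groups, including partial extensions to heterogeneous players and active bounds. Section 5 proves the approximation threshold for bounded strategies.

## 2. Network games

### 2.1. Basic notations and game formulation

The players $V=\{1,\dots,n\}$ are the nodes of a simple undirected graph with adjacency matrix $G$ and spectral radius $\rho(G)$. Player $i$ chooses $a_i\in[0,L_i]$ and receives
$$u_i(a)=-\tfrac12a_i^2+\alpha_ia_i+\phi\sum_{j=1}^n g_{ij}a_ia_j,\qquad \alpha_i,\phi>0 .$$
We always assume $\phi\rho(G)<1$. The players are *homogeneous* if all the $\alpha_i$ are equal. The bounds are *inactive* if $(I-\phi G)^{-1}\alpha\le L$, which includes the case of unbounded strategies.

All finite data are rational, and polynomial time refers to their binary encoding. Inequalities $\le$ between vectors or matrices are entrywise, while $\preceq$ is the positive semidefinite order. We write $M_{ST}$ for a submatrix, $\mathbf 1_S$ for an indicator vector, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$.

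For $S\subseteq V$, let $a^S$ be the Nash equilibrium after the players in $S$ are removed, extended by zero on $S$. It is the fixed point of the best-response map
$$\Phi^S_i(a)=\begin{cases}\min\{L_i,\ \alpha_i+\phi(Ga)_i\}&\text{if } i\notin S,\\ 0&\text{if } i\in S.\end{cases}$$
This map preserves the order of $\mathbb R^n_+$ and is a contraction in the Euclidean norm. Hence $a^S$ is unique. Iterating $\Phi^S$ from any $a\ge0$ gives the comparison principle
$$a\le\Phi^S(a)\ \Rightarrow\ a\le a^S,\qquad\quad a\ge\Phi^S(a)\ \Rightarrow\ a\ge a^S. \tag{1}$$
In particular, $a^S\le a^\emptyset$.

**Definition 2.1.** The *aggregate* after the removal of $S$ is $X(S)=\sum_ia_i^S$, and the *reduction* is $d(S)=X(\emptyset)-X(S)$. For $1\le k\le n$, a *key group* is a minimizer of $X(S)$ subject to $|S|\le k$. Its aggregate and reduction are denoted by $X_k^*$ and $d_k^*$.

### 2.2. Matrix formulation

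**Definition 2.2.** A pair $(A,C)$ of symmetric $n\times n$ matrices is *admissible* if $A$ is positive definite with nonpositive off-diagonal entries, and $C$ is positive semidefinite with nonnegative entries.

For such a pair let $M=A^{-1}$. Let $M^S$ be the inverse of the principal submatrix of $A$ on $V\setminus S$, padded with zeros. We set
$$g(S)=\operatorname{tr}(CM^S),\qquad f(S)=g(\emptyset)-g(S).$$
Block inversion gives $M-M^S=M_{VS}(M_{SS})^{-1}M_{SV}$, so that
$$f(S)=\operatorname{tr}\bigl((M_{SS})^{-1}(MCM)_{SS}\bigr). \tag{2}$$

Write $A=c(I-P)$ with $c=\max_iA_{ii}$. Then $P\ge0$, and $\rho(P)<1$ by the Perron-Frobenius theorem. The Neumann series expresses $M^S_{ij}$ as a sum of nonnegative weights over the walks from $i$ to $j$ that avoid $S$. Thus $0\le M^S\le M$, and $f(S)$ is the total weight of the walks that meet $S$, for suitable nonnegative weights. In particular, $f$ is nondecreasing.

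If $D\subseteq V$ and $J=V\setminus D$, the restricted pair $(A_{JJ},C_{JJ})$ is admissible. Its functions satisfy
$$g_J(S)=g(D\cup S),\qquad f_J(S)=f(D\cup S)-f(D)\qquad(S\subseteq J). \tag{3}$$

For the game we take $A=I-\phi G$. By (1),
$$a^S\le M^S\alpha,\quad\text{with equality for all $S$ if the bounds are inactive.} \tag{4}$$
So for homogeneous players and inactive bounds, the choice $C=\mathbf 1\mathbf 1^\top$ gives $X=\alpha_1g$ and $d=\alpha_1f$.

## 3. A new approximation algorithm

Suppose that player $i$, instead of being removed, pays a tax $\frac12q_ia_i^2$ with $q_i>0$. This replaces $A$ by $A+Q$, where $Q=\operatorname{diag}(q)$, and removal is the limit $q_i\to\infty$. For an admissible pair define
$$N=(A+Q)^{-1},\qquad p_i=q_iN_{ii},\qquad F=\operatorname{tr}\bigl(C(M-N)\bigr).$$
Thus $F$ is the reduction produced by the tax. We will see that $\sum_ip_i$ measures the number of removals needed to reproduce it.

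For a parameter $\beta\in(0,2]$ we also define $\psi(\beta)=1-(1-\beta/2)^2$ and
$$B=\beta Q^{-1}+M-N,\qquad U=\operatorname{tr}(CMB^{-1}M),\qquad w_i=\frac{\beta^2\,(B^{-1}MCMB^{-1})_{ii}}{q_ip_i}. \tag{5}$$
The matrix $B$ is positive definite because $N\preceq M$. The *scores* $w_i$ are nonnegative.

Algorithm 1 maintains a fractional guess $z$ of an optimal group of $r$ players. It removes the players for which $\beta z_i$ is at least about 1, and taxes the others so that $p_i$ is about $\beta z_i$. It then rounds the tax to a group. Either this group is good, or the scores point from $z$ towards the optimal group.

---

**Algorithm 1: Tax fitting and rounding**

*Input:* an admissible pair $(A,C)$ and integers $1\le r\le n$ and $1\le s\le2r$.

Set $\beta=s/r$, $\eta=1/(3n)$ and $z=0$. Repeat the following steps $9n^2r$ times.

1. Set $y_i=\beta(z_i+\eta)$, $D=\{i: y_i\ge1-\eta\}$ and $J=V\setminus D$. If $J=\emptyset$, record $V$ and leave the loop. Otherwise, Steps 2–4 use the restricted pair $(A_{JJ},C_{JJ})$.
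2. Set $q_i=\beta\eta/M_{ii}$ for $i\in J$. While some $i\in J$ has $p_i<y_i$, multiply that $q_i$ by $1+\eta$ and recompute $p$.
3. Use Lemma 3.4 with $j=s+2-|D|$ to obtain $T'\subseteq J$. Record $D\cup T'$.
4. Compute $w_i$ by (5) for $i\in J$, and set $w_i=0$ for $i\in D$. If $w=0$, leave the loop.
5. Replace $z$ by the Euclidean projection of $z+\eta w/\|w\|_1$ onto $\{z\ge0:\sum_iz_i\le r\}$.

*Output:* a recorded set with the smallest value of $g$.

---

**Theorem 3.1.** *Algorithm 1 runs in polynomial time and returns a set $T$ with $|T|\le s+2$. For every $S$ with $|S|\le r$,*
$$f(T)\ge\psi(\beta)f(S),\qquad\text{and, if }\beta>1,\qquad g(T)\le\frac{g(S)}{\beta-1}.$$

The two extra removals can be avoided in the first inequality.

**Theorem 3.2.** *Given an admissible pair and integers $1\le k\le n$ and $k\le\ell\le2k$, one can compute in deterministic polynomial time a set $T$ with $|T|\le\ell$ and*
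$$f(T)\ge\psi(\ell/k)\max_{|S|\le k}f(S).$$

### 3.1. Comparison between taxes and removals

**Lemma 3.3.** *For any admissible pair, any $q>0$ and any $\beta\in(0,2]$:*

*(a)* $\displaystyle f(S)\le U+\sum_{i\in S}w_i-\frac1\beta\sum_{i\in V}p_iw_i$ *for every $S\subseteq V$;*

*(b)* $F\ge\psi(\beta)\,U$;

*(c) if $\beta>1$, then* $g(\emptyset)-F\le\bigl(g(\emptyset)-U\bigr)/(\beta-1)$.

*Proof.* (a) Let $E=I-AM^S$ and $\bar S=V\setminus S$. The rows of $E$ indexed by $\bar S$ vanish. The other blocks are
$$E_{SS}=I,\qquad E_{S\bar S}=-A_{S\bar S}(A_{\bar S\bar S})^{-1}\ge0 .$$
Thus $E\ge0$. Since $M^SAM^S=M^S$, we also have $ME=E^\top ME=M-M^S$. Setting $Z=EC^{1/2}$, we obtain
$$f(S)=2\langle MC^{1/2},Z\rangle-\langle Z,MZ\rangle. \tag{6}$$
The rows $Z_i$ of $Z$ vanish for $i\notin S$, and $ZZ^\top=ECE^\top\ge0$.

We split $M=N+\Delta$ and bound the two parts in different ways. The matrix $A+Q$ is positive definite with nonpositive off-diagonal entries, so $N\ge0$. Dropping the off-diagonal terms gives
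$$\langle Z,NZ\rangle=\sum_{i,j}N_{ij}(ZZ^\top)_{ij}\ge\sum_{i\in S}N_{ii}\|Z_i\|^2. \tag{7}$$
The matrix $\Delta=M-N$ is positive semidefinite. With $\Theta=B^{-1}MC^{1/2}$, it follows that
$$\langle Z,\Delta Z\rangle\ge2\langle\Delta\Theta,Z\rangle-\langle\Theta,\Delta\Theta\rangle. \tag{8}$$
Since $MC^{1/2}-\Delta\Theta=\beta Q^{-1}\Theta$, relations (6)–(8) yield
$$f(S)\le\langle\Theta,\Delta\Theta\rangle+\sum_{i\in S}\Bigl(\frac{2\beta}{q_i}\langle\Theta_i,Z_i\rangle-N_{ii}\|Z_i\|^2\Bigr)\le\langle\Theta,\Delta\Theta\rangle+\sum_{i\in S}\frac{\beta^2\|\Theta_i\|^2}{q_i^2N_{ii}} .$$
The terms of the last sum are the scores $w_i$. Moreover,
$$\langle\Theta,\Delta\Theta\rangle+\frac1\beta\sum_ip_iw_i=\langle\Theta,(\Delta+\beta Q^{-1})\Theta\rangle=\langle\Theta,B\Theta\rangle=U.$$
This proves (a).

(b) Let $H=M+Q^{-1}$. The Woodbury identity gives
$$N=M-MH^{-1}M=Q^{-1}-Q^{-1}H^{-1}Q^{-1}. \tag{9}$$
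The first expression shows that $F=\operatorname{tr}(CMH^{-1}M)$. With $\gamma=1-\beta/2$, the second gives
$$B=H-2\gamma Q^{-1}+Q^{-1}H^{-1}Q^{-1}=(1-\gamma^2)H+(\gamma H-Q^{-1})H^{-1}(\gamma H-Q^{-1}).$$
Hence $B\succeq\psi(\beta)H$, that is, $\psi(\beta)B^{-1}\preceq H^{-1}$. As $MCM\succeq0$, (b) follows.

(c) Since $N\preceq Q^{-1}$, we have $B\succeq M+(\beta-1)Q^{-1}$. Using the Woodbury identity and $0<\beta-1\le1$, we get
$$M-MB^{-1}M\succeq\Bigl(A+\frac{Q}{\beta-1}\Bigr)^{-1}\succeq(\beta-1)N.$$
Taking the inner product with $C$ proves (c). □

### 3.2. Rounding a tax to a group

We use the following theorem of Darroch [9]: a sum of independent Bernoulli variables has a unimodal distribution, and each mode differs from the mean by at most 1.

**Lemma 3.4.** *Let $(A,C)$ be admissible, let $q>0$, and let $j$ be an integer with $j\ge1+\sum_ip_i$. One can compute in deterministic polynomial time a set $T$ with $|T|\le j$ and $f(T)\ge F$.*

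*Proof.* If $j\ge n$, take $T=V$. Otherwise, set
$$K=Q^{1/2}MQ^{1/2},\qquad Y=Q^{1/2}MCMQ^{1/2}.$$
Let $\lambda_1,\dots,\lambda_n>0$ be the eigenvalues of $K$, with orthonormal eigenvectors $v_i$, and let $\mu_i=v_i^\top Yv_i\ge0$. By (2) and (9),
$$\sum_ip_i=\sum_i\frac{\lambda_i}{1+\lambda_i},\qquad F=\sum_i\frac{\mu_i}{1+\lambda_i},\qquad f(T)=\operatorname{tr}\bigl((K_{TT})^{-1}Y_{TT}\bigr).$$

Choose a set $T$ of cardinality $j$ with probability $\det(K_{TT})/e_j(\lambda)$, where $e_j$ is the elementary symmetric polynomial of degree $j$. The sum of the principal minors of order $j$ is invariant under similarity. Evaluating it in the basis $(v_i)$ gives
$$\mathbb E f(T)=\frac1{e_j(\lambda)}\,\frac{d}{dt}\Big|_{t=0}\sum_{|T|=j}\det\bigl((K+tY)_{TT}\bigr)=\sum_i\mu_i\,\frac{e_{j-1}(\lambda_{-i})}{e_j(\lambda)}, \tag{10}$$
where $\lambda_{-i}$ omits the $i$-th eigenvalue.

Fix $i$, and consider a sum of independent Bernoulli variables with means $\lambda_h/(1+\lambda_h)$, $h\ne i$. The probability that it equals $m$ is proportional to $e_m(\lambda_{-i})$. Its mean is strictly less than $j-1$, so its modes are at most $j-1$. Therefore $e_j(\lambda_{-i})\le e_{j-1}(\lambda_{-i})$, and
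$$e_j(\lambda)=e_j(\lambda_{-i})+\lambda_ie_{j-1}(\lambda_{-i})\le(1+\lambda_i)\,e_{j-1}(\lambda_{-i}).$$
By (10), $\mathbb Ef(T)\ge F$.

It remains to remove the randomness. Let $T_1$ and $T_0$ be disjoint sets of players already included and excluded. Let $Q'$ be obtained from $Q$ by setting the entries on $T_0$ to zero. The coefficient of $x^j$ in
$$\det\bigl(\operatorname{diag}(\mathbf 1_{V\setminus T_1})+xQ'(M+tMCM)\bigr)$$
is the sum of $\det((K+tY)_{TT})$ over the sets $T$ of cardinality $j$ that contain $T_1$ and avoid $T_0$. It is a polynomial in $t$ with rational coefficients, computable by interpolation. When such sets exist, its logarithmic derivative at $t=0$ is the conditional expectation of $f(T)$. We can therefore decide the players one at a time without ever decreasing this expectation. □

### 3.3. Analysis of the algorithm

*Proof of Theorem 3.1.* We first examine Step 2. Initially $p_i\le q_iM_{ii}=\beta\eta\le y_i$. Increasing $q_i$ decreases $N$ in the semidefinite order. An update therefore multiplies $p_i$ by at most $1+\eta$ and increases no other $p_h$. At termination,
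$$y_i\le p_i\le(1+\eta)y_i\le y_i+\eta\qquad(i\in J). \tag{11}$$
An update of $q_i$ requires $p_i<1-\eta$. Since $N_{ii}\ge1/(A_{ii}+q_i)$, it requires $q_i<A_{ii}/\eta$. Thus each coordinate is updated at most $1+\log_{1+\eta}\bigl(A_{ii}M_{ii}/(\beta\eta^2)\bigr)$ times, which is polynomial in the input size.

It follows that $q$ and $w$ have polynomial encoding length, uniformly over the iterations. The projection in Step 5 subtracts a common number from all coordinates and truncates at zero. That number is either zero or obtained from a sum of coordinates by subtracting $r$ and dividing by an integer at most $n$. The common denominator of $z$ thus gains polynomially many bits per iteration, and the total time is polynomial.

Next we check the cardinality. For $i\in D$ we have $1\le y_i+\eta$. Together with (11), this gives
$$|D|+\sum_{i\in J}p_i\le\sum_{i\in V}(y_i+\eta)\le\beta r+3n\eta=s+1.$$
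So Lemma 3.4 applies in Step 3, and every recorded set has at most $s+2$ elements. If $J=\emptyset$ ever occurs, the recorded set has $g=0$ and we are done.

Now fix $S$ with $|S|\le r$. Call an iteration *successful* if
$$\sum_{i\in S}w_i\le\sum_{i\in V}(z_i+\eta)w_i. \tag{12}$$
An iteration with $w=0$ is successful. In an unsuccessful iteration, $\hat w=w/\|w\|_1$ satisfies $\hat w^\top(\mathbf 1_S-z)>\eta$. The vector $\mathbf 1_S$ belongs to the set onto which we project, so the next iterate $z^+$ satisfies
$$\|z^+-\mathbf 1_S\|^2\le\|z-\mathbf 1_S\|^2-2\eta\,\hat w^\top(\mathbf 1_S-z)+\eta^2<\|z-\mathbf 1_S\|^2-\eta^2.$$
The initial squared distance is at most $r$. Hence one of the $r/\eta^2=9n^2r$ iterations is successful.

Consider that iteration, with $F$ and $U$ referring to the restricted pair. By (11), $z_i+\eta\le p_i/\beta$ on $J$. Then (12) and Lemma 3.3(a) give $f_J(S\setminus D)\le U$. For the recorded set $T=D\cup T'$, Lemmas 3.4 and 3.3(b) and relation (3) imply
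$$f(T)\ge f(D)+F\ge f(D)+\psi(\beta)f_J(S\setminus D)\ge\psi(\beta)f(S\cup D)\ge\psi(\beta)f(S).$$
If $\beta>1$, Lemma 3.3(c) also gives
$$g(T)\le g(D)-F\le\frac{g(D)-U}{\beta-1}\le\frac{g(S\cup D)}{\beta-1}\le\frac{g(S)}{\beta-1}.$$
The output is at least as good as $T$ for both $f$ and $g$. □

*Proof of Theorem 3.2.* For $k\le8$ we enumerate all sets of cardinality $k$. Let $k\ge9$, and set $r=k-5$ and $s=\min\{\ell-7,2r\}$. For every set $S_0$ of five players, run Algorithm 1 on the restriction to $V\setminus S_0$ and add $S_0$ to its output. Each resulting set has at most $s+7\le\ell$ elements. Let $T$ be the best of them.

Let $S$ be optimal. By monotonicity we may assume $|S|=k$. A uniformly random five-element subset of $S$ meets any walk that meets $S$ with probability at least $5/k$. Hence some $S_0\subseteq S$ satisfies $f(S)-f(S_0)\le(r/k)f(S)$. By Theorem 3.1 and (3),
$$f(S)-f(T)\le\Bigl(1-\frac s{2r}\Bigr)^2\bigl(f(S)-f(S_0)\bigr)\le\frac{(2r-s)^2}{4rk}\,f(S).$$
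Set $m=2k-\ell\in[0,k]$. Then $2r-s=\max\{m-3,0\}\le m(k-3)/k$. Since $(k-3)^2\le k(k-5)$ for $k\ge9$, the last coefficient is at most $m^2/(4k^2)=1-\psi(\ell/k)$. □

## 4. Application to the key group problem

**Theorem 4.1.** *Assume that $\phi\rho(G)<1$, the players are homogeneous and the bounds are inactive. Each of the following groups can be computed in deterministic polynomial time.*

*(a) For $k\le\ell\le2k$, a group $T$ with $|T|\le\ell$ and $d(T)\ge\psi(\ell/k)\,d_k^*$. In particular, $d(T)\ge\frac34d_k^*$ for $\ell=k$, and $X(T)\le X_k^*$ for $\ell=2k$.*

*(b) For $k<s\le2k$, a group $T$ with $|T|\le s+2$ and $X(T)\le\frac{k}{s-k}X_k^*$.*

*(c) For a target $\tau\ge0$, a group $T$ with $X(T)\le\tau$ whose cardinality is at most twice the smallest possible one.*

*Proof.* Parts (a) and (b) are Theorems 3.2 and 3.1 for $A=I-\phi G$ and $C=\mathbf 1\mathbf 1^\top$. For (c), return the empty set if it meets the target. Otherwise, apply (a) with $\ell=2k$ for $k=1,2,\dots$, and return the first group that meets it. □

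Part (b) matters when $\phi\rho(G)$ is close to 1. The initial aggregate can then be far larger than $X_k^*$, and a guarantee on the reduction says little about what remains.

**Remark 1.** Unless P = NP, neither $3/4$ nor $2$ can be replaced by constants arbitrarily close to 1. Take a cubic graph with $\phi=1/6$ and $\alpha=\mathbf 1$, and let $k\ge n/2$ be its vertex cover number. Then $X(\emptyset)=2n$ and $X_k^*=n-k$. If $T$ leaves $e$ edges uncovered, then $X(T)\ge n-|T|+e/3$, and $T$ extends to a vertex cover of size at most $|T|+e$. A ratio $1-\varepsilon$ for the reduction would thus give a cover of size at most $(1+9\varepsilon)k$. A factor $1+\varepsilon$ in (c) would give one of size at most $(1+4\varepsilon)k$. Since all values of $k$ can be tried, either would contradict the APX-hardness of vertex cover in cubic graphs [2].

The improvement over $1-1/e$ survives moderate heterogeneity.

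**Corollary 4.2.** *Assume that $\phi\rho(G)<1$ and the bounds are inactive, and let $\kappa=\max_i\alpha_i/\min_i\alpha_i$. For any $\varepsilon>0$, one can compute in polynomial time a group $T$ with $|T|\le k$ and*
$$d(T)\ge\Bigl(\frac{3\sqrt\kappa}{2(1+\kappa)}-\varepsilon\Bigr)d_k^*.$$
*For $\kappa\le3$ and small $\varepsilon$, this ratio exceeds $1-1/e$.*

*Proof.* By (4) and symmetry,
$$d(S)=\sum_{i,j}(M-M^S)_{ij}\,\frac{\alpha_i+\alpha_j}2.$$
Take $C_{ij}=\sqrt{\alpha_i\alpha_j}$. Since $M-M^S\ge0$, comparing arithmetic and geometric means gives $f\le d\le\frac{1+\kappa}{2\sqrt\kappa}f$. Apply Theorem 3.2 with $\ell=k$, after replacing each $\sqrt{\alpha_i}$ by a rational number with sufficiently small relative error. □

**Remark 2.** In the delinquency model of [22], the vector $\alpha$ is random. If it is positive and the bounds are inactive almost surely, the expected aggregate is $\mathbf 1^\top M^S\,\mathbb E\alpha$. Theorem 4.1 then applies to the expected aggregate when the means $\mathbb E\alpha_i$ are equal, and Corollary 4.2 applies otherwise.

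Theorem 3.2 also has uses outside games. If $A$ is the precision matrix of a Gaussian field and has nonpositive off-diagonal entries, then $M^S$ is the covariance after observing $S$. The choices $C=\mathbf 1\mathbf 1^\top$ and $C=I$ give the ratio $3/4$ for the variance reduction in the Σ-optimality and V-optimality criteria of [19].

Part of Theorem 4.1 remains true for arbitrary bounds. In particular, $2k$ removals still match a key group if no bound is reached *after* that group is removed.

**Corollary 4.3.** *Assume that $\phi\rho(G)<1$ and the players are homogeneous, with arbitrary bounds. Let $R(S)=\{i\notin S:a_i^S=L_i\}$. One can compute in polynomial time a group $T$ with $|T|\le2k$ such that $X(T)\le X(S)$ for every $S$ with $|S|+|R(S)|\le k$.*

*Proof.* Take $T$ from Theorem 3.2 with $C=\mathbf 1\mathbf 1^\top$ and $\ell=2k$. Outside $S'=S\cup R(S)$ we have $a_i^S=\alpha_i+\phi(Ga^S)_i$. Dropping the nonnegative contribution of $R(S)$ gives $a^S\ge M^{S'}\alpha$. By (4),
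$$X(T)\le\alpha_1g(T)\le\alpha_1g(S')\le X(S).\qquad\square$$

## 5. The approximation threshold for bounded strategies

A player at the upper bound does not react until the neighbors' actions have fallen by a certain amount. This threshold behavior changes the complexity of the problem.

**Theorem 5.1.** *Consider games with arbitrary bounds.*

*(a) If $\phi\rho(G)<1$, the group $T$ of the $k$ players with the largest equilibrium actions satisfies*
$$d(T)\ge\frac{1-\phi\rho(G)}{\sqrt n}\,d_k^*.$$

*(b) For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to approximate $d_k^*$ within a factor $n^{1/2-\varepsilon}$, even when $\alpha=\mathbf 1$ and $\phi\rho(G)\le1/2$.*

*Proof.* (a) Let $|S|\le k$ and $y=a^\emptyset-a^S\ge0$. We have $y_i=a_i^\emptyset$ on $S$ and $y_i\le\phi(Gy)_i$ outside $S$. Hence
$$(1-\phi\rho(G))\|y\|_2\le\sum_{i\in S}a_i^\emptyset\le\sum_{i\in T}a_i^\emptyset\le d(T).$$
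The claim follows from $d(S)\le\sqrt n\,\|y\|_2$.

(b) We reduce from the clique problem [15]. Let $\Gamma$ be a graph with $\nu$ vertices and $m$ edges, and let $k$ be the required clique size. We may assume that $\Gamma$ has no isolated vertices, that $2\le k\le\nu$, and that $t=\binom k2\le m$. Fix an integer $h\ge6$ with $(h-5)/(2h+1)>1/2-\varepsilon$, and set
$$\zeta=\frac1{32\nu},\qquad\omega=\frac{(\zeta/2)^h}{24m},\qquad\theta=\zeta\omega,\qquad W=\frac k\omega,\qquad\phi=\frac1\Lambda .$$
Here $W$ is an integer, and $\Lambda$ is a large integer chosen below.

*Construction.* The players are divided into blocks, which form a rooted tree with levels $0,\dots,h$. Each block at level $j<h$ has $b_j$ children.

- The root block consists of the vertices of $\Gamma$.
- A block at level 1 contains $W$ copies of every edge of $\Gamma$. Each copy is adjacent to its two endpoints in the root block.
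- A block at level $j\ge2$ contains $W$ players, each adjacent to all players of the parent block.

Thus a player at level $j\ge1$ has $c_j$ neighbors at level $j-1$, where $c_1=2$, $c_2=mW$ and $c_j=W$ for $j\ge3$. Define the thresholds
$$\sigma_1=\frac34,\qquad\sigma_2=\frac{(2t-1)\zeta}{8m},\qquad\sigma_j=2\omega\quad(3\le j<h).$$
Set $x_0=2$ and $x_j=1-\zeta+\zeta\sigma_j\le1$ for $1\le j<h$. The branching numbers and the common bound $L^{(j)}$ at level $j$ are
$$b_j=\frac{x_j\zeta\Lambda^2}{Wc_{j+1}},\qquad L^{(h)}=1,\qquad L^{(j-1)}=\frac{\zeta\Lambda}{c_j}L^{(j)}.$$
They satisfy
$$\phi\,c_jL^{(j-1)}=\zeta L^{(j)},\qquad\phi\,b_jWL^{(j+1)}=x_jL^{(j)}. \tag{13}$$
Choose $\Lambda$ so that all $b_j$ are integers, $L^{(j)}$ decreases with $j$, and
$$\frac{k}{b_jW}\le\theta,\qquad\frac1{L^{(j)}}\le\theta\qquad(j<h).$$
Since $h$ is fixed, a value polynomial in $\nu$ suffices. Finally, set $\alpha=\mathbf 1$.

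The spectral radius of a bipartite graph is at most the geometric mean of the maximum degrees of its two sides. For two consecutive levels, this is at most $\Lambda\sqrt{2\nu\zeta}=\Lambda/4$. The pairs of levels $(j,j+1)$ with $j$ even are disjoint, and so are those with $j$ odd. Hence $\phi\rho(G)\le1/2$. By (13), $\Phi^\emptyset(L)=L$, so $a^\emptyset=L$.

For a profile $0\le a\le L$, let $\delta_i=1-a_i/L_i$ be the relative drop of player $i$. Let $\delta_i^-$ and $\delta_i^+$ be the averages of $\delta$ over the neighbors of $i$ at the previous and next level. By (13), the best response of a remaining player at level $1\le j<h$ has relative drop
$$\max\bigl\{0,\ \zeta(\delta_i^--\sigma_j)+x_j\delta_i^+-1/L^{(j)}\bigr\}. \tag{14}$$
At level 0 the best response has zero drop if $\delta_i^+\le1/2$. At level $h$ it always has zero drop.

*Case 1: $\Gamma$ has no clique of size $k$.* Let $|S|\le k$. Call a level-1 player *exposed* if it is outside $S$ and both its endpoints are in $S$. Consider the profile with $\delta=1$ on $S$, $\delta=\zeta/4+\theta$ on the exposed players, and $\delta=0$ elsewhere.

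A level-0 player outside $S$ has no exposed neighbor. Therefore every player outside $S$ at a level $j<h$ has $\delta_i^+\le k/(b_jW)\le\theta$. We check that no best response has a drop larger than $\delta$.

- At levels 0 and $h$, the drop is zero.
- At level 1, (14) is at most $\zeta/4+\theta$ for an exposed player. For the others $\delta_i^-\le1/2$, and (14) is zero.
- At level 2, we use that the vertices in $S$ span at most $t-1$ edges. This gives
$$\delta_i^-\le\frac{t-1}m\Bigl(\frac\zeta4+\theta\Bigr)+\omega\le\sigma_2-\frac\zeta{8m}+2\omega\le\sigma_2-\omega,$$
so (14) is zero.
- At levels $3\le j<h$, we have $\delta_i^-\le k/W=\sigma_j-\omega$, so (14) is zero.

By (1), the relative drops of $a^S$ are at most $\delta$. There are at most $k\nu b_0W$ exposed players, and $b_0WL^{(1)}=2\Lambda L^{(0)}$. Since $L^{(0)}\le\Lambda^h$,
$$d_k^*\le kL^{(0)}+2k\nu\Lambda L^{(0)}\le3k\nu\Lambda^{h+1}. \tag{15}$$

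*Case 2: $\Gamma$ has a clique of size $k$.* Remove the corresponding level-0 players, and let $\delta$ denote the drops at the new equilibrium. By (14), all copies of the $t$ clique edges have $\delta\ge\zeta/4-\theta$. Every level-2 player therefore has
$$\delta_i\ge\zeta\Bigl(\frac\zeta{8m}-\theta\Bigr)-\theta\ge\frac{\zeta^2}{16m}.$$
If all drops at level $j-1$ are at least some $\bar\delta\ge6\omega$, with $3\le j<h$, then all drops at level $j$ are at least $\zeta(\bar\delta-3\omega)\ge\zeta\bar\delta/2$. By induction, the drops at every level $2\le j<h$ are at least $(\zeta/2)^j/(4m)\ge6\omega$. Counting only level $h-1$, where the bound is at least 1, we get
$$d_k^*\ge6\omega W\,b_0b_1\cdots b_{h-2}. \tag{16}$$

*The gap.* There is a number $\Pi\ge1$, polynomial in $\nu$ and independent of $\Lambda$, with three properties: the bound (15) is at most $\Pi\Lambda^{h+1}$, the bound (16) is at least $\Lambda^{2h-2}/\Pi$, and $n\le\Pi\Lambda^{2h}$. We require in addition that $\Lambda\ge\Pi$. The game has polynomial size, and the values of $d_k^*$ in the two cases are separated by a factor of at least
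$$\Lambda^{h-5}\ge n^{(h-5)/(2h+1)}>n^{1/2-\varepsilon}.$$
An approximation within $n^{1/2-\varepsilon}$ would therefore decide the clique problem. □
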